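# LEARNING WHERE TO CENTER: NEAR-OPTIMAL IVF CENTROIDS FOR GAUSSIAN QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query-aware inverted-file (IVF) index learns which lists should hold each vector, but takes its centroids from k-means. We ask whether centroids and placement can be optimized together. We consider indices that probe a list whenever the query's score against its centroid passes a threshold, with queries from a Gaussian or a bounded-radius Gaussian mixture. For every dataset of $n$ vectors, in any dimension, and every fixed $\varepsilon>0$, we give a polynomial-time algorithm that matches the recall of the best such index up to $o(1)$, while using at most $n^\varepsilon$ times its lists, scanned candidates and memory. The centroids are built from *demand means*: averages of the queries that want a vector and do not yet find it. The gain can be nearly quadratic. On a dataset where $\sqrt n$ k-means centroids, fit on either the data or the queries, force $\Omega(n)$ candidates under every placement and probe count, our index scans $n^{1/2+\varepsilon}$.

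## 1 INTRODUCTION

An IVF index makes two decisions. Its centroids determine which lists a query scans, and its placement determines what those lists contain. Query-aware IVF (Anonymous, 2027; Ives et al., 2026) optimizes the second decision: with the centroids fixed, choosing a placement is a covering problem, and a cost-benefit greedy solves it well. The first decision is left to k-means, run on either the base vectors or the learning queries. Ives et al. (2026) find that each option wins on some datasets, and leave the matter to future work.

Each option ignores something:

1. Centroids fit on the queries never see the dataset. They may divide the queries along directions that have no bearing on the answer.
2. Centroids fit on the dataset follow its directions of large variance. A direction of tiny variance can say just as much about the nearest neighbor, and be far cheaper to exploit.

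In this work, we ask how well the *joint* optimum over centroids and placement can be approximated. The greedy extends naturally, by buying a centroid together with its list at each step. The difficulty is finding that centroid. It ranges over $\mathbb R^d$, its value is not concave, and exhaustive search takes time exponential in $d$.

> **Main Idea**: The queries that still miss a vector form a convex set, or a union of polynomially many. A Gaussian restricted to a convex set is concentrated around its mean. So the only part of a centroid that matters is the part correlated with such means, and constantly many of them capture it.

We address two natural concerns:

- **The queries are assumed Gaussian.** The covariance is arbitrary, mixtures of up to $n$ components are allowed, and nothing is assumed about the dataset. In particular, queries may be out of distribution, and there need be no gap between near and far points. Without distributional assumptions, even choosing one good balanced halfspace cut is NP-hard (Khanna et al., 2026).
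- **Lists are probed by thresholds.** This is the usual routing rule in the theory of locality-sensitive filters (Becker et al., 2016; Andoni et al., 2017). We also obtain a guarantee against top-$\ell$ routing when its centroids are separated.

**Summary of Contributions and Organization.** Section 2 sets up the model. Our contributions are as follows.

- **Formulation.** We cast the joint problem as a covering problem whose uncovered demand stays convex (Section 3.1).
- **Algorithm and Guarantees.** A greedy over centroids spanned by $O(1/\varepsilon^2)$ demand means comes within $n^\varepsilon$ of the optimum. With a single mean per centroid, it still achieves a polynomial speed-up whenever the optimum does (Sections 3.2 and 3.3).
- **Comparison.** Both k-means options can lose a factor $n^{1/2-\varepsilon}$, even with an optimal placement (Section 4).

**Additional Related Work on Learned Partitions.** Partitions have been learned empirically by Dong et al. (2020) and Gupta et al. (2022), and Cayton & Dasgupta (2007) tune hash functions to a query sample. The closest guarantee is that of Khanna et al. (2026). They assume Gaussian-like marginals, $d=\mathrm{polylog}(n)$, and a halfspace tree that never separates a query from its neighbor, and they learn an index that beats a linear scan by a polylogarithmic factor. Their model and ours are incomparable. Our guarantee needs no perfect competitor, holds in every dimension, and recovers the optimal exponent. To our knowledge, it is the first approximation guarantee for choosing centroids and placement jointly.

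The proof borrows several ideas. Buying a facility together with its clients is due to Hochbaum (1982). Using conditional means as directions goes back to Li (1991), and Diakonikolas et al. (2025) grow a subspace from moments conditioned on cubes, as we do. Our termination argument is an energy increment (Frieze & Kannan, 1999), followed by enumeration as in Ben-David & Simon (2000). Agnostic halfspace learners (Kalai et al., 2008) run in polynomial time only for constant additive error, whereas a useful list is probed with probability $n^{-\Omega(1)}$. Our new step, Lemma 3.1, is a *multiplicative* approximation at that scale, valid for all $n$ vectors at once.

## 2 PRELIMINARIES

**Nearest Neighbor Search.** The base set $P\subset\mathbb R^d$ has $n$ vectors. A query $q$ has $K$ nearest neighbors $G_K(q)$, under Euclidean distance or inner product, with ties broken by index. Comparing two base vectors is an affine test on $q$, so every set $\{q:G_K(q)=T\}$ is convex. We write $\Lambda=\ln n$, and $\bar\Phi$ for the standard Gaussian upper tail.

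**Query Distribution.** Queries come from a given mixture
$$\mathcal Q=\sum_i w_i\mathcal Q_i,\qquad \mathcal Q_i=N(c_i,I),\qquad \|c_i\|\le R\sqrt\Lambda,$$
with at most $n$ components. Affine maps preserve halfspaces and convexity, so our main theorem covers any nonsingular common covariance after whitening. A single Gaussian is the case $R=0$. Its parameters need not be given, since $\mathrm{poly}(n,d)$ unlabeled queries determine it to inverse-polynomial total variation distance.

Throughout, $K$, $R$ and $\varepsilon\in(0,1]$ are constants, $n$ is large in terms of them, and $d$ is arbitrary. Arithmetic, Gaussian sampling and evaluating $\bar\Phi$ take unit time.

### 2.1 THRESHOLD INDICES

A *threshold index* $\mathcal I$ is a family of pairs $(H_j,L_j)$, where $H_j=\{q:\langle u_j,q\rangle\ge\tau_j\}$ and $L_j\subseteq P$. We call $u_j$ the centroid, and allow $u_j=0$. A query scans $L_j$ exactly when $q\in H_j$. This is a special case of top-$\ell$ routing with affine scores: given $t$ lists, add $t$ empty lists of score zero and take $\ell=t$.

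With probe frequency $\pi(H)=\mathcal Q(H)$, define
$$\mathrm{Recall}(\mathcal I)=\mathbb E_{q\sim\mathcal Q}\Big[\tfrac1K\big|\{p\in G_K(q):\exists j,\ q\in H_j,\ p\in L_j\}\big|\Big],$$
$$\mathrm{Cost}(\mathcal I)=\sum_j\pi(H_j)|L_j|,\qquad \mathrm{Size}(\mathcal I)=\sum_j|L_j|.$$
A query takes $|\mathcal I|+\mathrm{Cost}(\mathcal I)$ inner products in expectation.

Fix budgets $1\le t\le n$, $C\ge1$ and $1\le S\le n^2$. Let $\mathrm{OPT}(t,C,S)$ be the supremum of the recall over threshold indices with at most $t$ lists, cost at most $C$ and size at most $S$.

## 3 LEARNING THE CENTROIDS

### 3.1 CHOOSING LISTS AS A COVERING PROBLEM

Given a partial index, the *remaining demand* for $p$ is
$$D_p=\{q:\ p\in G_K(q),\ \text{and } q\notin H_j\text{ whenever }p\in L_j\}.$$
A new pair $(H,L)$ raises the recall by its gain, and we charge it a price that combines the three budgets:
$$\mathrm{gain}(H,L)=\frac1K\sum_{p\in L}\mathcal Q(H\cap D_p),\qquad \mathrm{price}(H,L)=\frac1t+\frac{\pi(H)|L|}{C}+\frac{|L|}{S}.\tag{1}$$
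For fixed $H$, the price depends on $L$ only through $|L|$. The best list is therefore a prefix of $P$ sorted by decreasing $\mathcal Q(H\cap D_p)$, and the whole difficulty is the choice of $H$.

Because the complement of a halfspace is convex, we have the following at every step.

**Observation 1.** $D_p$ is the disjoint union of the at most $n^{K-1}$ convex sets $D_{p,T}=D_p\cap\{q:G_K(q)=T\}$, where $T\ni p$.

### 3.2 THE DEMAND-MEAN GREEDY ALGORITHM

Set
$$\eta=\varepsilon/22,\qquad B=R+\sqrt{2K+8}+1,\qquad k=\lceil B^2/\eta^2\rceil .$$
The algorithm explores subspaces $W$ of dimension at most $k$. Each carries its Gram–Schmidt basis, and $\Pi_W$ is the orthogonal projection onto it.

**Slices.** Tile $W$ by half-open unit cubes and keep those meeting the ball of radius $\Lambda$ around the origin. At most $(2\Lambda+2)^k\le n$ are kept. A *slice* of $W$ is a component $i$ together with a convex set
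$$E=D_{p,T}\cap\{q:\Pi_Wq\text{ lies in a given kept cube}\}.$$
Its *demand mean* is $\mathbb E_{q\sim\mathcal Q_i}[q\mid q\in E]$, and it is *heavy* if $\mathcal Q_i(E)\ge n^{-K-4}$. There are at most $n^{K+2}$ slices.

We estimate the demand means by averaging fresh samples. The set $M(W)$ consists of the centers $c_i$ and all estimates of norm at most $B\sqrt\Lambda$.

**Candidates.** The *grid halfspaces* of $W$ are the sets $\{q:\langle s,q\rangle\ge\theta\}$ such that:

- $s\in W$ has norm at most 1 and coordinates in $\frac1{k\Lambda}\mathbb Z$;
- $\theta$ is an integer with $|\theta|\le\lceil\Lambda\rceil$.

**Algorithm 1** Building centroids and placement together

```
Require: base set P, mixture Q, budgets t, C, S, accuracy ε
I ← ∅
loop
    candidates ← Explore({0})
    estimate Q(H ∩ D_p) for every candidate H and every p, from fresh samples
    (H, L) ← the pair with the largest estimated gain/price
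    if price(I) + price(H, L) > n^ε then return I
    add (H, L) to I

Explore(W):
    output the grid halfspaces of W
    if dim W < k then
        compute M(W)
        for each v ∈ M(W) \ W do Explore(W + span(v))
```

Call a run *accurate* if two conditions hold throughout. First, each $M(W)$ contains a vector within distance 1 of the demand mean of each heavy slice of $W$. Second, each $\mathcal Q(H\cap D_p)$ is estimated to within $n^{-4}$.

In an accurate run, the polynomially many candidates can imitate any halfspace in $\mathbb R^d$.

**Lemma 3.1** (Demand means suffice)**.** *At every step of an accurate run, for every halfspace $H$, there is a random candidate $H'$ such that*
$$\mathbb E\,\pi(H')\le n^{20\eta}\pi(H)+n^{-3},\qquad \mathbb E\,\mathcal Q(H'\cap D_p)\ge\frac{\mathcal Q(H\cap D_p)-n^{-3}}{\Lambda}\quad\text{for all }p\in P.\tag{2}$$

The halfspace $H'$ need not be close to $H$, and it may serve different queries. It only serves nearly as much demand, which is all the greedy needs.

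### 3.3 GUARANTEES

We compare first with the best threshold index, then with top-$\ell$ indices. Appendix A contains the proofs.

**Theorem 3.2** (Near-optimal centroids and placement)**.** *For every base set $P$, Algorithm 1 runs in time $\mathrm{poly}(d)\cdot n^{O(K(K+R^2)/\varepsilon^2)}$. It returns an index with at most $n^\varepsilon t$ lists, cost at most $n^\varepsilon C$ and size at most $n^\varepsilon S$. With probability at least $1-1/n$, its recall is at least $\mathrm{OPT}(t,C,S)-n^{-\varepsilon/22}$.*

**How much does a single mean achieve?** The *simple greedy* uses the price $1+\pi(H)|L|$ and runs for $n$ steps. Its candidates are $\mathbb R^d$ and the halfspaces $\{q:\langle v/\|v\|,q\rangle\ge\theta\}$, for nonzero $v\in M(\{0\})$ and integers $0\le\theta\le\Lambda$. For $K=1$ and standard Gaussian queries, each centroid is just the average of the queries that still miss one vector.

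**Theorem 3.3** (One mean per centroid)**.** *Let $K=1$, $\mathcal Q=N(0,I)$, and fix $\gamma\in(0,1)$. Suppose some threshold index has recall $\alpha$ and $|\mathcal I|+\mathrm{Cost}(\mathcal I)\le n^{1-\gamma}$. With probability at least $1-1/n$, some prefix $\mathcal I'$ of the simple greedy has recall at least $\alpha-1/\Lambda$ and $|\mathcal I'|+\mathrm{Cost}(\mathcal I')\le n^{1-c\gamma^4}$. Here $c>0$ is an absolute constant, and the running time is a fixed polynomial in $n$ and $d$.*

**Top-$\ell$ routing.** An ordinary IVF index with $S$ entries in $t$ equal lists scans $S\ell/t$ candidates. The next theorem approaches this cost as the centroids approach orthogonality.

**Theorem 3.4** (Separated centroids)**.** *Let $\mathcal Q=N(0,I)$. Suppose an IVF index with $S$ entries has recall $\alpha$ when probing the top $\ell$ of $t\le n$ unit centroids, whose pairwise inner products are at most $\chi\in[0,1)$. Then*
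$$\mathrm{OPT}\big(t,\ 1+n^{o(1)}S(\ell/t)^{1-\chi},\ S\big)\ge\alpha-o(1).$$

For example, take $t=\sqrt n$, with $n^{o(1)}$ probes and $n^{o(1)}$ copies per vector. If any such index reaches recall $\alpha$, then Algorithm 1 reaches $\alpha-o(1)$ with $n^{(1+\chi)/2+\varepsilon+o(1)}$ inner products per query. It needs no knowledge of the original centroids.

## 4 COMPARISON WITH K-MEANS CENTROIDS

We now show that learning the placement cannot make up for either choice of k-means centroids.

### 4.1 SETUP

Fix $\lambda\in(0,1/2)$ and let $n=ab$, with $a=\Theta(n^{1/2+\lambda})$ and $b=\Theta(n^{1/2-\lambda})$. Take $d=n$, $K=1$ and $\mathcal Q=N(0,I)$. For a uniformly random orthonormal family $e_1,\dots,e_a,v_1,\dots,v_b$ and a sufficiently small $\zeta=\zeta(n)>0$, let
$$P=\{e_i+\zeta v_h:\ i\in[a],\ h\in[b]\}.$$
Under either dissimilarity, the nearest neighbor maximizes $\langle e_i,q\rangle$ and $\langle v_h,q\rangle$ separately.

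### 4.2 RESULTS

**Theorem 4.1** (Both k-means options fail)**.** *On this instance, $\mathrm{OPT}(b,a\Lambda,n)\ge1-1/n$. Now take at most $\sqrt n$ centroids that are either independent of $P$ or an optimal k-means solution for $P$. With probability $1-o(1)$, every placement and probe count reaching recall $0.9$ with these centroids has cost at least $n/12$.*

By Theorem 3.2 with $\varepsilon<\lambda$, Algorithm 1 reaches recall $1-o(1)$ here with fewer than $\sqrt n$ lists and cost $O(n^{1/2+\lambda+\varepsilon}\Lambda)$. The useful directions $v_h$ have negligible variance in the data and are undistinguished among the queries. The demand means expose them, because the Voronoi cells do not depend on $\zeta$.

### 4.3 DISCUSSION

The results suggest a third set of vectors from which to build centroids, besides the base vectors and the queries. The demand pairs that query-aware IVF already collects are exactly the samples one would average to estimate demand means.

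**Limitations.** The bounds are asymptotic, the running time of Algorithm 1 is a large polynomial, and we have run no experiments. Theorem 3.2 competes with all threshold indices, but not with all top-$\ell$ indices. Closely spaced centroids can cut out thin cells, which a single halfspace cannot imitate. Competing with those indices remains open, as does removing the factor $n^\varepsilon$.

## A PROOFS

The proofs use the standard tail bounds
$$\frac{e^{-y^2/2}}{\sqrt{2\pi}\,(y+1)}\le\bar\Phi(y)\le e^{-y^2/2}\qquad(y\ge0),\tag{3}$$
and two known facts about a Gaussian $X\sim N(c,I)$. If $E$ is convex, $\beta=\Pr[X\in E]>0$ and $m=\mathbb E[X\mid X\in E]$, then
$$\|m-c\|\le\sqrt{2\ln(1/\beta)},\tag{4}$$
$$\mathbb E\big[e^{\langle v,X-m\rangle}\mid X\in E\big]\le e^{\|v\|^2/2}\quad\text{for all }v.\tag{5}$$
For (4), Jensen's inequality gives $e^{\langle v,m-c\rangle}\le e^{\|v\|^2/2}/\beta$; take $v=m-c$.

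For (5), a convolution of log-concave functions is log-concave (Prékopa, 1973). Hence
$$v\mapsto\ln\Pr[X+v\in E]=\ln\mathbb E\big[e^{\langle v,X-c\rangle}\mathbf 1_{X\in E}\big]-\|v\|^2/2$$
is concave. It lies below its tangent at zero, $\ln\beta+\langle v,m-c\rangle$, which is (5).

**Proof of Lemma 3.1.** The sets $\mathbb R^d$ and $\emptyset$ are candidates, so let $H=\{q:\langle u,q\rangle\ge\tau\}$ with $\|u\|=1$. Put $\Delta=\eta\sqrt\Lambda$. Since $n$ is large, $\Delta\ge\sqrt k+1\ge2$.

*Choosing the subspace.* Start from $W=\{0\}$, and write $r=u-\Pi_Wu$. While some $v\in M(W)$ has $|\langle r,v\rangle|>\Delta$, add it to $W$. The new basis vector $e$ satisfies
$$|\langle u,e\rangle|=\frac{|\langle r,v\rangle|}{\|v-\Pi_Wv\|}>\frac{\Delta}{B\sqrt\Lambda}=\frac\eta B .$$
After $k$ additions we would have $\|u\|^2>k\eta^2/B^2\ge1$. So the process stops at an explored subspace $W$ of dimension below $k$, where
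$$|\langle r,c_i\rangle|\le\Delta\ \text{ for all }i,\qquad |\langle r,m\rangle|\le\Delta+1\ \text{ for the mean }m\text{ of every heavy slice of }W.\tag{6}$$

*Replacing $r$ by noise.* Let $s=\Pi_Wu$, and obtain $s'$ by rounding its coordinates toward zero to multiples of $1/(k\Lambda)$. Then $\|s-s'\|\le1/\Lambda$, and $\rho=\sqrt{1-\|s'\|^2}$ is at least $\|r\|$.

Draw $\xi\sim N(0,1)$. Let $\theta$ be $\lfloor\tau-3\Delta-\rho\xi\rfloor$, clipped to $[-\lceil\Lambda\rceil,\lceil\Lambda\rceil]$, and set $H'=\{q:\langle s',q\rangle\ge\theta\}$. This is a grid halfspace of $W$.

*Probe frequency.* If $q\in H'$, then either $\langle s',q\rangle+\rho\xi\ge\tau-3\Delta-1$ or $\langle s',q\rangle\ge\Lambda$. Under $\mathcal Q_i$, the second event has probability $n^{-\omega(1)}$. The variable $\langle s',q\rangle+\rho\xi$ is Gaussian with variance 1, and by (6) its mean is at most $\langle u,c_i\rangle+\Delta+1$. With $x=\tau-\langle u,c_i\rangle$, we get
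$$\mathcal Q_i(H)=\bar\Phi(x),\qquad \mathbb E\,\mathcal Q_i(H')\le\bar\Phi(x-5\Delta)+n^{-\omega(1)}.$$
The standard Gaussian density satisfies $\varphi(y-5\Delta)\le n^{20\eta}\varphi(y)$ for $y\le4\sqrt\Lambda$. Integrating over $y\ge x$ and using $5\eta\le1$ gives
$$\bar\Phi(x-5\Delta)\le n^{20\eta}\bar\Phi(x)+\bar\Phi(3\sqrt\Lambda)\le n^{20\eta}\bar\Phi(x)+n^{-4}.$$
Averaging over $i$ proves the first half of (2).

*Demand served.* Fix a heavy slice $(i,E)$ with mean $m$, and put $z=\tau-\langle s,m\rangle-2\Delta$. Every $q\in E$ has $\|\Pi_W(q-m)\|\le\sqrt k$. By (4), $\|m\|\le B\sqrt\Lambda$, so $\|\Pi_Wq\|\le\Lambda$. Two consequences follow.

First, if $q\in E\cap H$, then by (6),
$$\langle r,q-m\rangle\ge\tau-\langle s,m\rangle-\sqrt k-\Delta-1\ge z.$$

Second, if $\rho\xi\ge z$, then every $q\in E$ satisfies
$$\langle s',q\rangle\ge\langle s,m\rangle-\sqrt k-1\ge\langle s,m\rangle-\Delta\ge\tau-3\Delta-\rho\xi .$$
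Since also $\langle s',q\rangle\ge-\Lambda$, we have $E\subseteq H'$.

Let $y=\max(z,0)/\rho$. If $\rho=0$, read this as $0$ for $z\le0$ and as $\infty$ otherwise. The first consequence, with (5) and Chernoff's bound, gives $\mathcal Q_i(H\mid E)\le e^{-y^2/2}$. The second gives $\Pr[E\subseteq H']\ge\bar\Phi(y)$.

For $y\le3\sqrt\Lambda$, (3) gives $e^{-y^2/2}\le\Lambda\bar\Phi(y)$. For larger $y$, we have $e^{-y^2/2}\le n^{-4}$. In both cases,
$$\mathcal Q_i(H\cap E)\le\Lambda\,\mathbb E\,\mathcal Q_i(H'\cap E)+n^{-4}\mathcal Q_i(E).\tag{7}$$

For fixed $i$ and $p$, the slices are disjoint and number at most $n^K$. Those that are not heavy have total mass at most $n^{-4}$. Queries outside the kept cubes have mass $n^{-\omega(1)}$. Summing (7) over the heavy slices and averaging over $i$ proves the second half of (2). □

**Proof of Theorem 3.2.** The returned index has total price at most $n^\varepsilon$, so (1) gives the three resource bounds. Every price is at least $1/n$, so there are at most $n^2+1$ steps. Each step explores $n^{O(Kk)}$ subspaces, with polylogarithmically many grid halfspaces in each.

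*Accuracy.* For each $M(W)$, draw $N$ fresh samples from every component. A slice of mass $\beta\ge n^{-K-4}$ receives at least $\beta N/2$ of them, except with probability $e^{-\beta N/8}$. By (5), its conditional covariance is at most $I$. Chebyshev's inequality therefore puts the sample mean within distance 1 of the demand mean, except with probability $O(d/(\beta N))$. By (4), such an estimate has norm at most $B\sqrt\Lambda$ and is kept.

Hoeffding's inequality handles the estimates of $\mathcal Q(H\cap D_p)$. With $N=d\cdot n^{O(Kk)}$ samples throughout, a union bound makes the run accurate with probability at least $1-1/n$. This also gives the running time.

*Progress.* Assume the run is accurate. Let $\{(H_j,L_j)\}$ be any index within the budgets, with recall $\alpha$, and consider a step at which the current recall is below $\alpha-n^{-\eta}$. The competitor serves at least $n^{-\eta}$ of recall that the current index misses, so $\sum_j\mathrm{gain}(H_j,L_j)\ge n^{-\eta}$.

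Apply Lemma 3.1 to each $H_j$. Since $\sum_j|L_j|\le n^2$ and $C\ge1$,
$$\sum_j\mathbb E\,\mathrm{gain}(H'_j,L_j)\ge\frac{n^{-\eta}-n^{-1}}\Lambda\ge\frac{n^{-\eta}}{2\Lambda},\qquad \sum_j\mathbb E\,\mathrm{price}(H'_j,L_j)\le4n^{20\eta}.$$
So some candidate pair has gain-to-price ratio at least $\kappa=1/(8\Lambda n^{21\eta})$. Every ratio is estimated to within $n^{-2}$, so the chosen pair has true ratio at least $\kappa/2$.

*Conclusion.* Suppose the algorithm returned with recall below $\alpha-n^{-\eta}$. Then every chosen pair, including the final rejected one, had ratio at least $\kappa/2$. Their gains sum to at most 1, so their prices sum to at most
$$2/\kappa=16\Lambda n^{21\eta}\le n^\varepsilon .$$
The last pair would then have been accepted, a contradiction. □

**Proof of Theorem 3.3.** Only $W=\{0\}$ is used, so a fixed polynomial number of samples gives an accurate run, as above. Put $F=n^{1-\gamma}$. We show that, while the recall is below $\alpha-1/\Lambda$, some candidate pair has price-to-gain ratio $n^{1-\Omega(\gamma^4)}$. The estimation errors cost at most a factor 2 and the gains sum to at most 1, so this proves the theorem.

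If some $p$ has $\mathcal Q(D_p)\ge n^{-1+\gamma/2}$, take $(\mathbb R^d,\{p\})$. Assume there is no such $p$.

*Finding a useful list.* Delete from the competitor every $p$ with $\mathcal Q(D_p)<1/(2\Lambda n)$. Its gains still sum to at least $1/(2\Lambda)$. So one of its pairs $(H,L)$, with $\pi=\pi(H)$, has gain at least $(1+\pi|L|)/(2\Lambda F)$.

Now delete from $L$ every $p$ with $\mathcal Q(H\cap D_p)<\pi/(2\Lambda F)$. The remaining gain is at least $1/(2\Lambda F)\ge1/n$. The sets $D_p$ are disjoint, so $\pi\ge1/n$. Each remaining $p$ has
$$\mathcal Q(H\mid D_p)\ge\pi n^{\gamma/2}/(2\Lambda).$$
In particular $\pi<1/2$, so $H=\{q:\langle u,q\rangle\ge\tau\}$ with $\|u\|=1$ and $0<\tau\le\sqrt{2\Lambda}$.

*Its demand means align.* Let $m_p$ be the mean of $D_p$. By (3), and by (5) with $v=\tau u$,
$$n^{\gamma/3}e^{-\tau^2/2}\le\mathcal Q(H\mid D_p)\le e^{\tau\langle u,m_p\rangle-\tau^2/2}.$$
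Hence $\langle u,m_p\rangle\ge\gamma\sqrt\Lambda/5$ for all $p\in L$.

Let $D=\bigcup_{p\in L}D_p$. Its mean $\bar m$ is a convex combination of the $m_p$. So $\|\bar m\|\ge\gamma\sqrt\Lambda/5$, and some $p\in L$ has $\langle m_p,\bar m\rangle\ge\|\bar m\|^2$. The estimate $v$ of this $m_p$ has $\langle v,\bar m\rangle\ge\|\bar m\|^2/2$, and $\|v\|\le2\sqrt\Lambda$ by (4). Thus $e=v/\|v\|$ satisfies $\langle e,\bar m\rangle\ge\gamma^2\sqrt\Lambda/100$.

*The candidate.* Let $\theta=\lfloor\gamma^2\sqrt\Lambda/200\rfloor$ and $H'=\{q:\langle e,q\rangle\ge\theta\}$. Since $\mathcal Q(D)\ge1/n$,
$$\langle e,\bar m\rangle\le\theta+3\sqrt\Lambda\,\mathcal Q(H'\mid D)+n\,\mathbb E\big(\langle e,q\rangle-3\sqrt\Lambda\big)_+ .$$
The last term is $o(1)$, so $\mathcal Q(H'\mid D)\ge\gamma^2/700$. Also, $\mathcal Q(D)$ is at least both $1/(2\Lambda F)$ and $|L|/(2\Lambda n)$. Therefore
$$\frac{1+\pi(H')|L|}{\mathrm{gain}(H',L)}\le\frac{1400\Lambda}{\gamma^2}\Big(F+ne^{-\theta^2/2}\Big)=n^{1-\Omega(\gamma^4)}.\qquad\square$$

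**Proof of Theorem 3.4.** If $t<2\ell$, probe every list. Otherwise form $2\ell$ disjoint groups of $g=\lfloor t/(2\ell)\rfloor$ centroids $\mu_j$.

The Sudakov–Fernique inequality states that, between two centered Gaussian vectors, the one with larger increments $\mathbb E(X_i-X_j)^2$ for all $i,j$ has the larger expected maximum (see Vershynin, 2018). The scores $\langle\mu_j,q\rangle$ have increments at least $2(1-\chi)$. Comparing with independent Gaussians, each group's maximum has expectation at least $\sqrt{2(1-\chi)\ln g}-O(1)$. The maximum is 1-Lipschitz in $q$, so its variance is at most 1 by the Gaussian Poincaré inequality.

Let $\theta=\sqrt{2(1-\chi)\ln g}-\Lambda^{1/4}$. Each group's maximum is below $\theta$ with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $\ell$ groups reach $\theta$. In that event all of the top $\ell$ centroids score at least $\theta$.

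Keep the same lists and set $H_j=\{q:\langle\mu_j,q\rangle\ge\theta\}$. The recall is at least $\alpha-o(1)$, and the cost is
$$S\bar\Phi(\theta)\le S\,g^{-(1-\chi)}e^{O(\Lambda^{3/4})}=n^{o(1)}S(\ell/t)^{1-\chi}.\qquad\square$$

**Proof of Theorem 4.1.** For the first claim, give list $h$ the vectors $\{e_i+\zeta v_h:i\in[a]\}$, and probe it when $\langle v_h,q\rangle\ge\theta$, where $\bar\Phi(\theta)=\Lambda/b$. The cost is $a\Lambda$. The neighbor is missed only if no list is probed, which has probability $(1-\Lambda/b)^b\le1/n$.

For the second claim, let $U$ be the span of the $t\le\sqrt n$ centroids. The probe set is a function of $\Pi_Uq$. For $p=e_i+\zeta v_h$, put
$$\omega_p^2=\|\Pi_Ue_i\|^2+\|\Pi_Uv_h\|^2 .$$

*The average of $\omega_p^2$ is $n^{-\Omega(1)}$.* The first term averages to at most $t/a=O(n^{-\lambda})$. If the centroids are independent of $P$, the second has expectation at most $t/d\le n^{-1/2}$, and Markov's inequality applies.

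For k-means, suppose cluster $j$ has $n_j$ vectors, of which $n_{ij}$ have first index $i$. At $\zeta=0$, the objective is
$$n-\sum_j\sum_i n_{ij}^2/n_j\ \ge\ n-tb.$$
Equality is attainable, and it forces every $n_{ij}\in\{0,b\}$. There are finitely many partitions, so for small $\zeta$ every optimal one has this form. The centroids then lie in the span of $e_1,\dots,e_a$ and $\sum_hv_h$, which gives $\|\Pi_Uv_h\|^2\le1/b$.

*Routing reveals little about the neighbor.* Define $\theta_a$ and $\theta_b$ by $a\bar\Phi(\theta_a)=b\bar\Phi(\theta_b)=3$. The event
$$E_p=\{\langle e_i,q\rangle\ge\theta_a,\ \langle v_h,q\rangle\ge\theta_b\}$$
has probability $9/n$. Except with probability $2e^{-3}<0.1$, it holds for the nearest neighbor $p$ of $q$.

Let $G$ be the matrix with columns $\Pi_Ue_i$ and $\Pi_Uv_h$. Given $x=(\langle e_i,q\rangle,\langle v_h,q\rangle)$, the projection $\Pi_Uq$ is Gaussian on $U$, with mean $Gx$ and covariance $I-GG^\top$. For $\omega_p\le1/2$, its Kullback–Leibler divergence from the standard Gaussian on $U$ is $O(\omega_p^2(1+\|x\|^2))$.

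Since $\mathbb E[\|x\|^2\mid E_p]=O(\Lambda)$, Pinsker's inequality shows that conditioning on $E_p$ moves the law of $\Pi_Uq$ by $O(\omega_p\sqrt\Lambda)$ in total variation. This bound is trivial for $\omega_p>1/2$, and its average over $p$ is $o(1)$.

Let $Z_p$ be the event that $p$ is scanned, so that $\sum_p\mathcal Q(Z_p)\le\mathrm{Cost}$. Then
$$\mathrm{Recall}\le0.1+\frac9n\sum_p\mathcal Q(Z_p\mid E_p)\le0.1+\frac{9\,\mathrm{Cost}}n+o(1).$$
Recall $0.9$ therefore requires $\mathrm{Cost}\ge n/12$ for large $n$. □
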